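# Global Linear Convergence of Restart FISTA by a One-Step Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamo, Krupa and Limon gave a restart scheme for FISTA that converges linearly under quadratic functional growth, without knowing the growth parameter or the optimal value. We give a short, self-contained proof of their complexity bound. The division of the restarts into blocks is replaced by one inequality, preserved at each restart because $4ab\le(a+b)^2$. The bound keeps its constant and loses its rounding. We also correct their bound on the length of a single restart. It holds when the doubled iterations are actually executed, as the original proof assumes, but it fails for the printed pseudocode, and we describe the only way in which it can fail. The complexity bound is proved for both versions.

***Keywords:*** FISTA, adaptive restart, quadratic functional growth, linear convergence, doubling.

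## I. Introduction

FISTA [1] extends Nesterov's fast gradient method [2] to composite convex problems. Its iterates often oscillate, and O'Donoghue and Candès [3] proposed heuristic restart tests to counter this. Under quadratic functional growth with parameter $\mu$, Necoara, Nesterov and Glineur [4] showed that restarting gives an accelerated linear rate if $\mu$ or the optimal value $f^*$ is known. Fercoq and Qu [5], following [6], adjust a guess of $\mu$ during the run.

The LCR-FISTA scheme of Alamo, Krupa and Limon [7] needs no guess. It doubles the restart length whenever the decrease of the objective fails to shrink by a factor $e$. The main theorem [7, Property 3] bounds the sum of the restart lengths needed for accuracy $\epsilon$ by $16T/\sqrt\mu$, where
$$T=\left\lceil\ln\left(1+\frac{2(f(r_0)-f^*)}{\epsilon^2}\right)\right\rceil$$
and $r_0$ is the initial point. The proof shows by contradiction that any $T$ consecutive restarts contain a doubling. It then regroups the sum into blocks of length $T$ and compares the blocks with a geometric series.

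The closest later work is [8], by the same authors. It obtains a better rate for a modified scheme, with a similar block argument and further technical lemmas. Other parameter-free schemes estimate $\mu$ from function values [9], [10], or run several instances in parallel [11]. These results concern different algorithms.

This paper proves the theorem of [7] from the single inequality (9) below, whose induction step has two one-line cases. No blocks or series are needed, and the ceiling in $T$ disappears. This invariant is the new ingredient. The FISTA estimate that we use is standard, and the observation that long calls pass both tests of the algorithm comes from [7]. We prove both.

One claim of [7] needs a correction. The symbol $n_j$ is used there for the number of iterations of the $j$-th call and also for a variable that the doubling step overwrites. The proof treats the two as equal. If the algorithm is run so that they are equal, we prove all three claims of the theorem with the published constants. If the pseudocode is followed literally, the bound on $n_j$ is false. We replace it by a precise alternative and show that the complexity bound still holds, with the same constant.

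Sections II and III describe the problem and the algorithms. Section IV gives the estimate for one FISTA call, and Section V the main result. Section VI contains the counterexample, and Section VII concludes. The proofs are in the appendix.

***Notation.*** For $R\succ0$ we write $\|x\|_R\doteq\sqrt{x^\top Rx}$ and $\|x\|_*\doteq\|x\|_{R^{-1}}$. The scalar product is $\langle x,y\rangle\doteq x^\top y$, and $e$ is the base of the natural logarithm.

## II. Problem Formulation

Consider the problem
$$f^*=\min_{x\in\mathcal X}f(x),\qquad f\doteq\Psi+h .$$

**Assumption 1.**

(i) The function $h:\mathbb R^n\to\mathbb R$ is convex and differentiable, and for some $R\succ0$,
$$h(x)\le h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|x-y\|_R^2,\qquad\forall x,y\in\mathbb R^n.$$

(ii) The function $\Psi:\mathbb R^n\to(-\infty,\infty]$ and the set $\mathcal X\subseteq\mathbb R^n$ are closed and convex.

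(iii) The minimum $f^*$ is finite and attained.

We write $\bar x$ for the minimizer nearest to $x$ in the norm $\|\cdot\|_R$.

**Definition 1 (Composite gradient mapping).** For $y\in\mathbb R^n$, let
$$y^+\doteq\arg\min_{x\in\mathcal X}\ \Psi(x)+\langle\nabla h(y),x-y\rangle+\tfrac12\|x-y\|_R^2,\qquad g(y)\doteq R(y-y^+).$$

Only one classical fact about this mapping is needed [1], [6].

**Property 1.** Under Assumption 1, $y^+$ is well defined and
$$f(y^+)+\tfrac12\|x-y^+\|_R^2\le f(x)+\tfrac12\|x-y\|_R^2,\qquad\forall x\in\mathcal X,\ y\in\mathbb R^n.\tag{1}$$
In particular, $f(y^+)\le f(y)-\frac12\|g(y)\|_*^2$ for $y\in\mathcal X$.

*Proof.* See Appendix A.

## III. Restart FISTA Schemes

> **Algorithm 1: FISTA$(z,k_{\min},E_c)$**
>
> Set $y_0=x_0=z^+$ and $t_0=1$. For $k=1,2,\dots$, compute
> $$x_k=y_{k-1}^+,\qquad t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2,\qquad y_k=x_k+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}).$$
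> Return $[x_k,k]$ at the first $k\ge\max\{1,k_{\min}\}$ for which $E_c$ holds.

With $m=\lfloor k/2\rfloor+1$, the exit condition $E_c^l$ of [7] is
$$f(x_m)-f(x_k)\le\frac{f(x_0)-f(x_m)}e\qquad\text{and}\qquad f(x_k)\le f(x_0).\tag{2}$$

The restart scheme generates points $r_0,r_1,\dots$. We call $j$ a *doubling step* if $j\ge2$ and
$$f(r_{j-1})-f(r_j)>\frac{f(r_{j-2})-f(r_{j-1})}e.\tag{3}$$
The next algorithm is the pseudocode of [7], with a separate name $k_j$ for the count returned by FISTA.

> **Algorithm 2: LCR-FISTA, as printed**
>
> Given $r_0\in\mathcal X$ and $\epsilon>0$, set $n_0=0$. For $j=1,2,\dots$:
> 1. Compute $[r_j,k_j]=\mathrm{FISTA}(r_{j-1},n_{j-1},E_c^l)$.
> 2. Set $n_j=2n_{j-1}$ if $j$ is a doubling step, and $n_j=k_j$ otherwise.
> 3. Stop if $j\ge2$ and $\|g(r_j)\|_*\le\epsilon$.

The proof in [7] assumes that $r_j$ results from $n_j$ iterations, even at a doubling step. This is true if the call is continued until the doubled length is reached.

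> **Algorithm 3: LCR-FISTA, with executed doubling**
>
> Proceed as in Algorithm 2, with two changes. In a call $j\ge2$, a candidate $r_j=x_k$ satisfying (3) is accepted only if, in addition, $k\ge2n_{j-1}$. In step 2, always set $n_j=k_j$.

In both algorithms,
$$k_j\ge n_{j-1},\qquad n_j\ge n_{j-1},\qquad\text{and}\quad n_j\ge2n_{j-1}\ \text{ at doubling steps}.\tag{4}$$
The stopping test only truncates the sequences, so we ignore it in the analysis.

## IV. Convergence of FISTA under Quadratic Functional Growth

**Assumption 2 (Quadratic functional growth).** There is $\mu>0$ such that $f(x)-f^*\ge\frac\mu2\|x-\bar x\|_R^2$ for all $x\in\mathcal X$.

Define
$$\kappa\doteq\frac2{\sqrt\mu},\qquad\bar n\doteq2\kappa\sqrt{e+1}=\frac{4\sqrt{e+1}}{\sqrt\mu}.$$
The following estimate is known; see [5, Proposition 1 and Corollary 2].

**Property 2.** Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy
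$$f(x_k)-f^*\le\min\left\{1,\frac{\kappa^2}{k^2}\right\}\big(f(x_0)-f^*\big),\qquad\forall k\ge1.\tag{5}$$

*Proof.* See Appendix B.

For $k\ge\bar n/2$ the factor in (5) is at most $1/(e+1)$. Rearranging gives
$$f(x_k)-f^*\le\frac{f(x_0)-f(x_k)}e,\qquad\forall k\ge\bar n/2.\tag{6}$$

## V. Global Linear Convergence of Restart FISTA

**Property 3.** Let Assumptions 1 and 2 hold, with $\bar n\ge1$. Then Algorithms 2 and 3 have the following properties.

(i) For all $j\ge1$, $\ \frac12\|g(r_{j-1})\|_*^2\le f(r_{j-1})-f(r_j)$.

(ii) In Algorithm 3, $n_j\le\bar n$ for all $j\ge0$. In Algorithm 2, either the same holds, or there is $q\ge1$ such that
$$n_q<\bar n/2,\qquad n_{q+1}=2n_q,\qquad n_j=4n_q\quad\forall j\ge q+2.\tag{7}$$

(iii) There is a first index $J\ge0$ with $\|g(r_J)\|_*\le\epsilon$, and
$$\sum_{j=0}^Jn_j\le\frac{16}{\sqrt\mu}\ln\left(1+\frac{2(f(r_0)-f^*)}{\epsilon^2}\right).$$

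*Proof.* See Appendix C.

The condition $\bar n\ge1$ is implicit in [7], and it is necessary for $n_1\le\bar n$ because every call performs an iteration. It excludes no problem: if Assumption 2 holds with some $\mu>16(e+1)$, it also holds with $\mu=16(e+1)$.

The sum in (iii) is the quantity bounded in [7]. For Algorithm 3 it equals the executed count $\sum k_j$. For Algorithm 2 the two sums differ only at doubling steps. There are at most $\log_2(2\bar n)$ of these by (ii), and Appendix C shows that $k_j\le\max\{n_{j-1},\bar n\}$. Hence $\sum k_j$ exceeds $\sum n_j$ by at most $\bar n\log_2(2\bar n)$, whatever the value of $\epsilon$.

## VI. Numerical Example

We show that alternative (7) cannot be removed. Take $h=0$, $R=1$ and $\mathcal X=[0,82]$. Let $\Psi$ be infinite outside $\mathcal X$, and let it interpolate the following values linearly.

| $x$ | 0 | 15 | 21 | 25 | 30 | 37 | 45 | 55 | 67 | 82 |
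|---|---|---|---|---|---|---|---|---|---|---|
| $\Psi(x)$ | 0 | 30 | 54 | 74 | 105 | 160 | 240 | 360 | 540 | 810 |

The slopes are $2,4,5,\frac{31}5,\frac{55}7,10,12,15,18$, so $\Psi$ is convex. The inequality $\Psi(x)\ge7x^2/60$ holds at the nodes, and hence between them by convexity of $x^2$. Thus Assumption 2 holds with $\mu=7/30$, which gives $\bar n^2=480(e+1)/7<255$ and $\bar n<16$.

Here $y^+=x$ exactly when $y-x\in\partial\Psi(x)$. In particular, $y^+=\max\{y-2,0\}$ for $y\le17$. To five decimals, the coefficients $(t_{k-1}-1)/t_k$ for $k=1,2,3$ are $0$, $0.28175$ and $0.43404$. With $r_0=82$ and $\epsilon=1$, Algorithm 2 runs as follows, to three decimals.

| $j$ | $x_0,\dots,x_{k_j}$ | $k_j$ | $f(r_{j-1})-f(r_j)$ | $n_j$ |
|---|---|---|---|---|
| 1 | 67, 55 | 1 | 450 | 1 |
| 2 | 45, 37 | 1 | 200 | 2 |
| 3 | 30, 25, 21 | 2 | 106 | 4 |
| 4 | 17, 15, 13, 10.436, 7.324 | 4 | 39.352 | 8 |
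| 5 | 5.324, 3.324, 1.324, 0, …, 0 | 8 | 14.648 | 16 |

Each call exits at the first permitted $k$. Indeed, $x_m=x_k$ in calls 1, 2, 3 and 5, while in call 4,
$$f(x_3)-f(x_4)<6.23<6.29<\frac{f(x_0)-f(x_3)}e.$$
Each ratio of consecutive decreases exceeds $0.37>1/e$, so $j=2,\dots,5$ are doubling steps. Therefore $n_5=16>\bar n$.

The executed count can also exceed $\bar n$. Add an unconstrained variable $\xi$, take $R=I$, and add $\lambda\xi^2/2$ to $\Psi$, with $\lambda\ge1$. All the tests above hold strictly, so a small initial value $\xi_0\ne0$ does not change them. The new coordinate of $r_5$ is $\xi_0P(1/(1+\lambda))$, for a fixed polynomial $P$ with $P(1)=1$. Choose $\lambda$ so that this coordinate is nonzero. Then, for small $\epsilon$, a sixth call is made and $k_6\ge16$.

## VII. Conclusions

The complexity bound of LCR-FISTA follows from the basic FISTA estimate and one inequality carried from each restart to the next. With executed doubling, this proves all the claims of [7, Property 3]. In the printed algorithm, two consecutive doublings can push the restart length above the published bound, by a factor less than two. The longer calls then reduce the objective quickly enough to preserve the bound on $\sum n_j$.

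## Appendix

Appendices A and B are textbook arguments [12, Chapter 10], included so that no convergence result has to be quoted.

### A. Proof of Property 1

On $\mathcal X$, the function
$$Q(x)\doteq\Psi(x)+h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|x-y\|_R^2$$
is proper, closed and $1$-strongly convex with respect to $\|\cdot\|_R$. So it has a unique minimizer $y^+$, and $Q(y^+)+\frac12\|x-y^+\|_R^2\le Q(x)$ for all $x\in\mathcal X$.

Smoothness of $h$ gives $f(y^+)\le Q(y^+)$, and convexity of $h$ gives $Q(x)\le f(x)+\frac12\|x-y\|_R^2$. This proves (1). For the last claim, take $x=y$ and use $\|g(y)\|_*=\|y-y^+\|_R$. ∎

### B. Proof of Property 2

Fix $v\in\mathcal X$ with $f(v)<\infty$, and let $w_k\doteq t_ky_k-(t_k-1)x_k$. Then $w_0=x_0$, and the update of $y_{k+1}$ gives $w_{k+1}=t_kx_{k+1}-(t_k-1)x_k$.

Apply (1) with $y=y_k$ and $x=(1-1/t_k)x_k+v/t_k$. Using convexity of $f$ and multiplying by $t_k^2$, we get
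$$t_k^2\big(f(x_{k+1})-f(v)\big)+\tfrac12\|v-w_{k+1}\|_R^2\le(t_k^2-t_k)\big(f(x_k)-f(v)\big)+\tfrac12\|v-w_k\|_R^2 .$$
The coefficient $t_k^2-t_k$ equals $0$ for $k=0$ and $t_{k-1}^2$ for $k\ge1$, so these inequalities telescope. Also, $t_k\ge t_{k-1}+\frac12$ gives $t_{k-1}\ge k/2$. Hence
$$f(x_k)-f(v)\le\frac{2\|v-x_0\|_R^2}{k^2},\qquad\forall k\ge1.$$
Taking $v=x_0$ gives the factor $1$ in (5). Taking $v=\bar x_0$ and using Assumption 2 gives the factor $\kappa^2/k^2$. ∎

### C. Proof of Property 3

**First claim.** By (5), the second inequality in (2) always holds. If $k\ge\lfloor\bar n\rfloor$, then $m\ge(k+1)/2>\bar n/2$, and the first inequality follows from (6) at index $m$ and $f(x_k)\ge f^*$. Thus:

> (a) $E_c^l$ holds for every $k\ge\lfloor\bar n\rfloor$.

In particular, every call terminates. By (2) and Property 1,
$$f(r_j)\le f(r_{j-1}^+)\le f(r_{j-1})-\tfrac12\|g(r_{j-1})\|_*^2.\tag{8}$$

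**Second claim.** If $k_j\ge\bar n/2$, then (6) and (8) give $f(r_j)-f^*\le(f(r_{j-1})-f(r_j))/e$. Thus:

> (b) If $k_j\ge\bar n/2$, then (3) fails at index $j+1$ for every candidate $r_{j+1}\in\mathcal X$.

For Algorithm 3, assume inductively that $n_{j-1}\le\bar n$, and let $k=\lfloor\bar n\rfloor\ge\max\{1,n_{j-1}\}$. Either $2n_{j-1}\le k$, or $k_{j-1}=n_{j-1}>\bar n/2$ and (b) applies. In both cases, (a) shows that call $j$ ends by iteration $k$. So $n_j\le\bar n$.

For Algorithm 2, (a) gives $k_j\le\max\{n_{j-1},\bar n\}$. Suppose that $s$ is the first index with $n_s>\bar n$. Since $k_s\le\bar n$, it is a doubling step, and (b) yields
$$k_{s-1}<\bar n/2<n_s/2=n_{s-1}.$$
So $s-1$ is also a doubling step. For $q=s-2\ge1$ we obtain $n_q\le k_{s-1}<\bar n/2$, $n_{q+1}=2n_q$ and $n_{q+2}=4n_q$. For $j\ge s$ we have $k_j\ge n_{s-1}>\bar n/2$ and $n_j>\bar n$, so (b) and (a) give $n_{j+1}=k_{j+1}=n_j$. This proves (7).

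**Third claim.** By (8), $\sum_{j\ge1}\|g(r_j)\|_*^2\le2(f(r_1)-f^*)<\infty$, so $J$ exists. The bound is trivial if $J=0$ or $f(r_0)=\infty$. Otherwise, let $\Delta_j\doteq2(f(r_j)-f^*)/\epsilon^2$ and, for $j\ge1$,
$$d_j\doteq\Delta_{j-1}-\Delta_j,\qquad B_j\doteq1+d_1+\dots+d_j,\qquad\sigma_j\doteq\frac{n_0+\dots+n_{j-1}}{n_j}.$$
Then $B_j+\Delta_j=1+\Delta_0$, and (8) gives $d_j>1$ for $1\le j\le J$. We prove the invariant
$$\boxed{\,4d_j\,e^{\sigma_j}\le B_j^2\,},\qquad1\le j\le J.\tag{9}$$
Since $4d_j>e$, it implies $\sigma_j+1\le2\ln B_j$.

For $j=1$, (9) reads $4d_1\le(1+d_1)^2$. For $j\ge2$, use $\sigma_j=(\sigma_{j-1}+1)\,n_{j-1}/n_j$ and (4):

- If $j$ is not a doubling step, then $\sigma_j\le\sigma_{j-1}+1$ and $d_j\le d_{j-1}/e$, so $4d_je^{\sigma_j}\le4d_{j-1}e^{\sigma_{j-1}}\le B_{j-1}^2\le B_j^2$.
- If $j$ is a doubling step, then $\sigma_j\le(\sigma_{j-1}+1)/2\le\ln B_{j-1}$, so $4d_je^{\sigma_j}\le4d_jB_{j-1}\le(B_{j-1}+d_j)^2=B_j^2$.

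This proves (9). Consequently,
$$S\doteq\sum_{j=0}^Jn_j=n_J(\sigma_J+1)\le2n_J\ln(1+\Delta_0).$$
The claim is $S\le8\kappa\ln(1+\Delta_0)$, so it holds whenever $n_J\le4\kappa$. As $\bar n<4\kappa$, this completes the proof for Algorithm 3, and for every run of Algorithm 2 that obeys the bound $n_j\le\bar n$ asserted in [7].

*The case missed in [7].* Suppose that $n_J>4\kappa$. Then (7) holds, with $J=q+2+p$ for some $p\ge0$, and $n_q=u\kappa$ for some $1<u<\sqrt{e+1}<1.93$. Hence
$$S=u\kappa(\sigma_q+7+4p).$$
Call $q+1$ performs at least $u\kappa$ iterations, and each of the next $p$ calls performs at least $2u\kappa$. From (5), (8) and $\Delta_{J-1}\ge d_J>1$, we get
$$\Delta_q\ge u^2(4u^2)^p.$$

On $[1,1.93]$ we have $e^{7u/4}\le8u^2$ and $e^u\le4u^2$. Since $cu-2\ln u$ is convex in $u$, it suffices to check the endpoints, where the closest comparison is $e^{3.3775}<29.4<8(1.93)^2$. Moreover, (9) gives $e^{u\sigma_q/4}\le e^{\sigma_q/2}\le B_q/2$. Therefore
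$$e^{S/(4\kappa)}=e^{u\sigma_q/4}\,e^{7u/4}\,e^{up}\le4B_q\,u^2(4u^2)^p\le4B_q\Delta_q\le(B_q+\Delta_q)^2=(1+\Delta_0)^2.$$
Taking logarithms gives $S\le8\kappa\ln(1+\Delta_0)$. ∎
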